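\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\def\E{\mathbb E}\def\P{\mathbb P}\def\Q{\mathbb Q}\def\R{\mathbb R}
\def\Rc{\mathcal R}\def\Lc{\mathcal L}\def\Ac{\mathcal A}\def\Ec{\mathcal E}
\def\a{\alpha}\def\eps{\varepsilon}

\title{Regularity and uniqueness in a Principal--Agent model\\ of Capacity Remuneration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alasseur, Farhat and Saguan derived an optimal capacity payment between electricity consumers and producers with exponential utilities. Their result rests on two unproved hypotheses: the consumer's HJB equation has a classical solution, and the maximising feedback is admissible. We prove both in a larger model, where the producer controls the drifts of capacity and of demand at costs which need not be convex. The two noises are independent, the action sets are compact, and the data are bounded and locally H\"older. When the net surplus is supermodular and not additively separable, we show that the optimal contract is unique among all measurable contracts, although the Hamiltonian may have several maximisers. Every maximising sequence then converges to it, and investment is nondecreasing in demand. Finally, we show that the truncation in the original model cannot be dropped. In a range of parameters containing its calibration, the consumer's certainty equivalent diverges linearly with the cap. If the cap on demand is kept, an explicit critical capacity decides whether the value stays bounded when the effort bounds, and then the cap on capacity, are removed.

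\medskip
\noindent{\bf Key words.} Capacity remuneration mechanism, principal--agent problem, classical solution, uniqueness, supermodularity.
\end{abstract}

\section{Introduction}

A power system needs plants which run only during rare peaks of demand, and the spot market may not pay enough to keep them available. Capacity remuneration mechanisms are meant to fill this gap. Their design is a problem of moral hazard, since consumers see the available capacity but not the effort behind it.

Alasseur, Farhat and Saguan \cite{AFS} model this situation in the tradition of \cite{HM,SS}, with the method of \cite{San,CPT}. Their main result \cite[Proposition 5.6 and Corollary 2.7]{AFS} gives an optimal contract, provided that the consumer's HJB equation has a bounded $C^{1,2}$ solution and that the resulting feedback is admissible. They leave the regularity open and do not address uniqueness. They also ask for extensions to a controlled demand and to asymmetric building and dismantling costs. Related models of demand response and of renewable investment are solved in \cite{APT,AKT}.

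The general theory has advanced since then. Kr\v sek and Possama\"i \cite{KP} obtain optimal contracts by allowing randomisation. Hern\'andez-Santib\'a\~nez \cite{HS} gives conditions for smoothness when the principal is risk neutral. In a model where the effort cost is subtracted from the agent's utility, Chen, Qian and Qiao \cite{CQQ} prove classical regularity and uniqueness for a quadratic cost, and Qian and Qiao \cite{QQ} prove Sobolev regularity for a class of convex costs. Bovo, De Angelis and Villeneuve \cite{BDV} obtain a classical solution in a model with limited liability. The closest work is that of Huang and Touzi \cite[Section 4]{HT}. For two exponential utilities, they obtain the value and an optimal contract from a quadratic BSDE, bypassing the HJB equation. We therefore do not claim the existence of an optimal contract as new.

In this work we prove classical regularity with no convexity of the costs and, when capacity and demand are complements, uniqueness of the optimal contract. The obstacle to uniqueness is that the consumer's pointwise problem is not concave. It has ties even for the quadratic cost of \cite{AFS}, whatever the bounds on effort (Proposition \ref{prop:feedback}). Such ties can produce several optimal contracts (Remark \ref{rem:example}). We show that the marginal value of capacity is \emph{strictly} increasing in demand, so that the system spends no time at a tie. To our knowledge, uniqueness in the presence of ties has not been obtained before for this class of models.

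We then turn to the cap on capacity and demand, which is presented in \cite[Remark 2.4]{AFS} as having no influence on the results. We find the exact rate at which the value diverges with the cap, and a critical capacity above which capping demand alone does not help.

Several classical ideas are used. The description of contracts follows \cite{San,CPT}. The regularity of the Hamiltonian relies on Minty's parametrisation of a monotone graph \cite{Min}. The monotonicity of maximisers is in the spirit of Topkis \cite{Top}, and our four-point argument is a form of the usual doubling of variables. The barrier at the critical capacity is of the type used by Lasry and Lions \cite{LL}.

Section 2 presents the model and the main theorem. Section 3 applies it to the model of \cite{AFS} and studies the truncation. Section 4 concludes, and the proofs are in the Appendix.

\section{The model}

\subsection{Model, state variables and control}

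Fix $T>0$. The state $X=(X^C,X^D)$ consists of the \emph{logarithms} of capacity and demand. It is the canonical process on $C([0,T],\R^2)$. Under the reference measure $\P$,
\[
dX^i_t=-\mu_iX^i_t\,dt+\sigma_i\,dW^i_t,\qquad X_0=x_0,\qquad i\in\{C,D\},
\]
where $\mu_i\ge0$, $\sigma_i>0$ and $W$ is a standard planar Brownian motion. We use the completed filtration $(\mathcal F_t)$ of $X$, and write $\sigma=\mathrm{diag}(\sigma_C,\sigma_D)$ and $\Lc=\sum_i(\frac12\sigma_i^2\partial_{ii}-\mu_ix_i\partial_i)$.

A control is a predictable process $\a=(\a^C,\a^D)$ with values in $A_C\times A_D$. The first component is investment and the second is demand response. Girsanov's theorem defines a measure $\P^\a\sim\P$ and a $\P^\a$-Brownian motion $W^\a$ such that
\[
dX^i_t=\big(\beta_i(t,X^i_t,\a^i_t)-\mu_iX^i_t\big)dt+\sigma_i\,dW^{\a,i}_t .
\]
The spot payment is $S_T=\int_0^Ts(t,X_t)dt$. The consumer enjoys the flow $c^P(t,x)$, and the producer bears the cost
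\[
c^A(t,x,\a)=\tilde c^A(t,x)+c_C(t,x_C,\a^C)+c_D(t,x_D,\a^D).
\]
We call $f=c^P-\tilde c^A$ the net surplus. The following assumption is in force throughout.

\medskip
\noindent{\bf (A)} The sets $A_i$ are nonempty compact metric spaces. The functions $\beta_i,c_i$ are bounded, continuous, and locally H\"older in $(t,x_i)$ uniformly in the action. The functions $s,c^P,\tilde c^A$ are bounded and Borel, and $f$ is locally H\"older on $[0,T]\times\R^2$.
\medskip

This allows seasonal coefficients, discrete investments and asymmetric dismantling costs. A fixed cost of activity is obtained by adding an isolated idle action.

For uniqueness we need capacity and demand to be complements. On the set $O=\{(x_C,x_C',x_D,x_D'):x_C<x_C',\ x_D<x_D'\}$, put
\[
\Box w=w(x_C',x_D')-w(x_C',x_D)-w(x_C,x_D')+w(x_C,x_D).
\]
\noindent{\bf (S)} $\Box f(t,\cdot)\ge0$ on $O$ for every $t$, and $\Box f(T,\cdot)$ is not identically zero.

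\subsection{Producer's problem}

A contract is any real $\mathcal F_T$-measurable random variable $\xi$. We impose no integrability. With $U_A(x)=-e^{-\eta_Ax}$ and $\eta_A>0$, the producer maximises
\[
J^A(\xi,\a)=\E^\a\Big[U_A\Big(\xi+S_T-\int_0^Tc^A(t,X_t,\a_t)dt\Big)\Big]\in[-\infty,0).
\]
Given a reservation level $\Rc\in\R$, a pair $(\xi,\a)$ is \emph{admissible} if
$J^A(\xi,\a)=\sup_{\a'}J^A(\xi,\a')\ge U_A(\Rc)$.

\subsection{Consumer's problem}

With $U_P(x)=-e^{-\eta_Px}$ and $\eta_P>0$, the consumer's value $V^P_0$ is the supremum over admissible pairs of
\[
J^P(\xi,\a)=\E^\a\Big[U_P\Big(-\xi-S_T+\int_0^Tc^P(t,X_t)dt\Big)\Big].
\]
As usual, an indifferent producer thus follows the consumer's preference. We set
\[
\gamma=\eta_A+\eta_P,\qquad \lambda=\eta_P/\gamma,\qquad \eta=\eta_A\eta_P/\gamma .
\]

\subsection{Optimal contract and capacity payment}

For $x,z\in\R$, let
\[
h_i(t,x,z)=\max_{\a\in A_i}\{\beta_i(t,x,\a)z-c_i(t,x,\a)\},
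\]
and let $I_i(t,x)$ be the set of pairs $(z,\a)$ such that $\a$ attains this maximum. For $y\in\R$ and a predictable $Z$ with $\int_0^T|Z_t|^2dt<\infty$ a.s., the revealing contract $Y^{y,Z}_T$ is defined by
\begin{align*}
Y^{y,Z}_t&=y+\int_0^tZ_r\cdot dX_r-\int_0^tH(r,X_r,Z_r)dr,\\
H(t,x,z)&=\sum_i\big(h_i(t,x_i,z_i)-\mu_ix_iz_i\big)+(s-\tilde c^A)(t,x)-\frac{\eta_A}2|\sigma z|^2 .
\end{align*}
The consumer's Hamiltonian is $F(t,x,p)=\sum_iF_i(t,x_i,p_i)$, where
\begin{equation}\label{eq:F}
\begin{split}
F_i(t,x,p)&=\max_{(z,\a)\in I_i(t,x)}g_i(t,x,p;z,\a),\\
g_i(t,x,p;z,\a)&=\beta_i(t,x,\a)p-c_i(t,x,\a)-\frac{\sigma_i^2}2\big[\eta_Az^2+\eta_P(p-z)^2\big].
\end{split}
\end{equation}
The HJB equation for the consumer's certainty equivalent is
\begin{equation}\label{eq:HJB}
\partial_tu+\Lc u+F(t,x,Du)+f=0,\qquad u(T,\cdot)=0 .
\end{equation}

\begin{Theorem}\label{thm:main}
Assume {\rm(A)}.
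\begin{itemize}
\item[\rm(i)] Equation \eqref{eq:HJB} has a unique bounded solution $u\in C^{1,2}([0,T]\times\R^2)$, and $Du$ is bounded.
\item[\rm(ii)] There are Borel maximisers $(\hat z_i,\hat\a_i)(t,x)$ of \eqref{eq:F} at $(t,x_i,\partial_iu(t,x))$. For any such choice, set
\[
Z^\star_t=\hat z(t,X_t),\qquad \a^\star_t=\hat\a(t,X_t),\qquad \xi^\star=Y_T^{\Rc,Z^\star}.
\]
Then $Z^\star$ is bounded, $\sup_\a\E^\a[e^{q|\xi^\star|}]<\infty$ for all $q>0$, the pair $(\xi^\star,\a^\star)$ is admissible, and
\[
V_0^P=J^P(\xi^\star,\a^\star)=U_P\big(u(0,x_0)-\Rc\big).
\]
\end{itemize}
Assume moreover {\rm(S)}.
\begin{itemize}
\item[\rm(iii)] For $t<T$, $\partial_Cu$ is strictly increasing in $x_D$. The payment rate $\hat z_C$ and the capacity drift $\beta_C(t,x_C,\hat\a_C)$ are nondecreasing in $x_D$. The same holds with $C$ and $D$ exchanged.
\item[\rm(iv)] If $(\xi^n,\a^n)$ are admissible and $J^P(\xi^n,\a^n)\to V^P_0$, then $\xi^n\to\xi^\star$ in $\P$-probability and $\P^{\a^n}\to\P^{\a^\star}$ in total variation. In particular, $\xi^\star$ is the only optimal contract, up to null sets.
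\end{itemize}
\end{Theorem}

\noindent The proof occupies Appendices \ref{app:ham}--\ref{app:unique}. By \eqref{eq:G} below, the optimal contract has the decomposition found in \cite{AFS}:
\[
\xi^\star+S_T=\Rc+\underbrace{\int_0^Tc^A(t,X_t,\a^\star_t)dt}_{\text{costs}}
+\underbrace{\int_0^TZ^\star_t\cdot\sigma\,dW^{\a^\star}_t}_{\text{risk shared}}
+\underbrace{\frac{\eta_A}2\int_0^T|\sigma Z_t^\star|^2dt}_{\text{risk compensation}} .
\]

\begin{Remark}\label{rem:example}
Uniqueness can fail when $\Box f\equiv0$. Take $\eta_A=\eta_P=\sigma_C=1$, $A_C=\{0,1\}$, $\beta_C=c_C=\a$ and $\beta_D=c_D=0$. At $p^*=4-2\sqrt2$, both $(p^*/2,0)$ and $(1,1)$ are maximisers in \eqref{eq:F}. Choose $w\in C_c^\infty((0,T)\times\R)$, a function of $(t,x_C)$, with $\partial_Cw=p^*$ on a nonempty open set. For $f=-\partial_tw-\Lc w-F_C(\partial_Cw)$ we have $u=w$. The two choices on that open set give two optimal contracts, which are distinct by Lemma \ref{lem:agent}(i).
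\end{Remark}

\section{Application and interpretations}

\subsection{Case study: the model of Alasseur, Farhat and Saguan}

Let $m=e^{x_C}\wedge x_\infty$ and $\ell=e^{x_D}\wedge x_\infty$ be the truncated capacity and load. In logarithmic variables, the model of \cite{AFS} has $\mu_C=0$, $A_C=[\a_{\min},\a_{\max}]$ with $\a_{\min}<0<\a_{\max}$, and
\begin{equation}\label{eq:AFS}
\beta_C=\a-\frac{\sigma_C^2}2,\qquad c_C=\kappa_1\a m+\frac{\kappa_2}2(\a m)^2,\qquad f=(\theta+k-b)(m\wedge\ell)-k\ell-am .
\end{equation}
All constants are positive: $\theta$ is the value of consumption, $k$ the shortage penalty, $a$ the maintenance cost and $b$ the production cost. Demand is not controlled, so $\beta_D$ is constant, $c_D=0$, and
\[
F_D(p)=\beta_Dp-\tfrac12\eta\sigma_D^2p^2,\qquad \hat z_D=\lambda\,\partial_Du .
\]
Assumption (A) holds. The function $m\wedge\ell$ is supermodular and not additively separable, so (S) holds if $\theta+k>b$. If $\theta+k<b$, it holds after replacing $X^D$ by $-X^D$.

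The payment rates of \cite{AFS} are $e^{-X^i}Z^i$. Since $Z^\star$ is bounded and $\xi^\star$ has all exponential moments, they meet the admissibility conditions imposed there. We obtain the following.

\begin{Corollary}
For all values of the parameters, the consumer's equation in \cite{AFS} has a unique bounded $C^{1,2}$ solution on $[0,T]\times(0,\infty)^2$. Every Borel maximiser of its Hamiltonian yields an admissible and optimal contract. If $\theta+k\ne b$, the optimal contract is unique. If $\theta+k>b$, the recommended effort is nondecreasing in demand for $t<T$.
\end{Corollary}

When $\theta+k>b$, the policy is therefore described, at each date and capacity, by two possibly infinite demand thresholds. The producer dismantles below the first and builds above the second.

It remains to identify the maximiser. Put $\kappa=\kappa_2m^2$, $\nu=\kappa\sigma_C^2$, $z_-=\kappa_1m+\kappa\a_{\min}$ and $z_+=\kappa_1m+\kappa\a_{\max}$. Let $\pi$ be the projection on $[z_-,z_+]$. The producer answers a rate $z$ with the effort $(\pi(z)-\kappa_1m)/\kappa$. Hence
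\begin{equation}\label{eq:phi}
F_C=\frac{(p-\kappa_1m)^2}{2\kappa}-\frac{\sigma_C^2}2(p+\eta p^2)-\frac12\min_z\phi(z),\qquad
\phi(z)=\frac{(p-\pi(z))^2}{\kappa}+\gamma\sigma_C^2(z-\lambda p)^2 .
\end{equation}
If $\pi$ is replaced by the identity, the minimiser becomes $z^\circ=\frac{1+\eta_P\nu}{1+\gamma\nu}\,p$, and $F_C$ becomes
\begin{equation}\label{eq:Fbar}
\bar F=\frac{\rho(m)}2p^2-\Big(\frac{\sigma_C^2}2+\frac{\kappa_1}{\kappa_2m}\Big)p+\frac{\kappa_1^2}{2\kappa_2},\qquad
\rho(m)=\sigma_C^2\,\frac{1+\eta_P\nu-\eta_A\eta_P\nu^2}{\nu(1+\gamma\nu)} .
\end{equation}

\begin{Proposition}\label{prop:feedback}
{\rm(i)} Every minimiser of $\phi$ is one of the two numbers $\lambda p$ and $\pi(z^\circ)$.

\noindent{\rm(ii)} If $z_-\le0$, then $F_C\le\bar F$. If $z^\circ\in[z_-,z_+]$, then $F_C\ge\bar F$. If both conditions hold, $z^\circ$ minimises $\phi$.

\noindent{\rm(iii)} If $z_->0$, that is $m<\kappa_1/(\kappa_2|\a_{\min}|)$, then $\lambda p$ is the only minimiser for $0<p\le z_-$. Moreover, $\phi$ has two minimisers for some $p\in(z_-,z_-/\lambda)$.
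\end{Proposition}

\noindent The proof is in Appendix \ref{app:feedback}. Below the cap, $z^\circ$ is the feedback given in \cite{AFS} for large effort bounds. By (iii), no choice of bounds makes it the maximiser at all capacities. The optimal rate $\hat z_C$ is whichever of $\lambda p$ and $\pi(z^\circ)$ gives the smaller value of $\phi$, with $p=\partial_Cu$.

\subsection{The role of the truncation}

Our next result shows that boundedness cannot simply be dropped from (A). Its conditions hold by a wide margin in the calibration of \cite{AFS}.

\begin{Theorem}\label{thm:cap}
In the model \eqref{eq:AFS}, assume $k\ge a$ and $\theta+k\ge a+b$, and let $x_\infty=n$. There are constants $M$ and $n_0$, independent of the effort bounds, such that for $n\ge n_0$
\[
-kTn\le u(0,x_0)\le-kTn+M\sqrt n\,\log n .
\]
\end{Theorem}

To leading order, the consumer values the best contract like a total blackout, at maximal demand, lasting the whole period. The cause is that a lognormal demand has no exponential moment.

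A natural remedy is to keep the cap on demand only. Define the \emph{critical capacity} as the unique positive zero of $\rho$:
\[
K_c=\bigg(\frac{\eta_P+\sqrt{\eta_P^2+4\eta_A\eta_P}}{2\eta_A\eta_P\,\kappa_2\sigma_C^2}\bigg)^{1/2}.
\]

\begin{Theorem}\label{thm:critical}
In the model \eqref{eq:AFS}, take $\ell=e^{x_D}\wedge\bar\ell$ with $\bar\ell$ fixed, $m=e^{x_C}\wedge n$ and $A_C=[-N,N]$. Let $u^{n,N}$ solve \eqref{eq:HJB}, and let $K_0=e^{x_0^C}$ be the initial capacity.
\begin{itemize}
\item[\rm(i)] If $K_0>K_c$, there is $c>0$ such that $u^{n,N}(0,x_0)\le-cn$ for all large $n$, uniformly in $N\ge\kappa_1/(\kappa_2K_c)$.
\item[\rm(ii)] If $K_0<K_c$, then $\displaystyle\sup_{n\ge K_c}\limsup_{N\to\infty}|u^{n,N}(0,x_0)|<\infty$.
\end{itemize}
\end{Theorem}

\noindent Both theorems are proved in Appendix \ref{app:cap}. Above $K_c$, the risk of a growing fleet, with its maintenance cost, outweighs what dismantling can achieve. This is a state-dependent analogue of the breakdown known in risk-sensitive linear-quadratic control \cite{Jac}. Reading the calibration of \cite{AFS} as $\kappa_2=2\kappa_1\approx244$, in millions of euros, GW and years, gives $K_c\approx135$ GW. The initial capacity used there is $90$ GW.

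\section{Conclusion}

With bounded data, the capacity contract needs no smoothness or admissibility hypothesis. This remains true with demand response and nonconvex costs. When capacity and demand are complements in the sense of (S), the contract is unique, and every nearly optimal contract is close to it. The truncation, on the other hand, is a real part of the model and has to be calibrated.

The uniqueness proof uses two state variables and a Hamiltonian which is a sum over them. It does not cover correlated noises, several capacity variables, volatility control or construction delays. We have also not treated the case $K_0=K_c$, nor the convergence of the contracts in Theorem \ref{thm:critical}(ii).

\section{Appendix}

The letter $M$ denotes a constant which may change from line to line. We extend the data to $t\in[-1,0)$ by their values at $t=0$. This preserves (A) and (S).

\subsection{The consumer's Hamiltonian}\label{app:ham}

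In this subsection we fix $i$ and drop the index. Let $B$ bound $|\beta|$ and $|c|$.

\begin{Lemma}\label{lem:ham}
{\rm(i)} The maximum in \eqref{eq:F} is attained, and every maximiser has $|z|\le M(1+|p|)$. Moreover,
\begin{gather}
\big|F+\tfrac12\eta\sigma^2p^2\big|\le B(1+|p|),\qquad F-g\ge\tfrac12\gamma\sigma^2(z-\lambda p)^2-2B(1+|p|),\label{eq:growth}\\
|F(t,x,p)-F(t,x,p')|\le M(1+|p|+|p'|)|p-p'|.\label{eq:lip}
\end{gather}
{\rm(ii)} $F$ is locally H\"older in $(t,x,p)$, and a Borel maximiser exists.

\noindent{\rm(iii)} Fix $(t,x)$. If $(z,\a)$ and $(z',\a')$ are maximisers at $p<p'$, then $z\le z'$ and $\beta(\a)\le\beta(\a')$. The set $\mathcal N(t,x)$ where $F(t,x,\cdot)$ is not differentiable is countable. For $p\notin\mathcal N(t,x)$, all maximisers have the same $z$ and the same $\beta(\a)$.
\end{Lemma}

\begin{proof}
(i) We have $\eta_Az^2+\eta_P(p-z)^2=\eta p^2+\gamma(z-\lambda p)^2$. The set $I(t,x)$ is closed and contains a pair with $z=\lambda p$. This gives \eqref{eq:growth}, hence attainment and the bound on $z$. Then \eqref{eq:lip} follows from $\partial_pg=\beta-\eta_P\sigma^2(p-z)$.

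(ii) The function $h=h(t,x,\cdot)$ is convex and $B$-Lipschitz. By Danskin's theorem, $\partial h(z)$ is the convex hull of $\{\beta(\a):(z,\a)\in I(t,x)\}$. On $I(t,x)$ we have $\beta p-c=h(z)+\beta(p-z)$, which is affine in $\beta$. Therefore
\begin{equation}\label{eq:Fh}
F(t,x,p)=\max_{z\in\R,\ \zeta\in\partial h(z)}\Big\{h(z)+\zeta(p-z)-\frac{\sigma^2}2\big[\eta_Az^2+\eta_P(p-z)^2\big]\Big\}.
\end{equation}
Let $(z,\zeta)$ attain this maximum and let $\tilde h=h(\tilde t,\tilde x,\cdot)$. Let $\tilde z$ minimise $y\mapsto\tilde h(y)+\frac12(y-z-\zeta)^2$. Then $\tilde\zeta:=z+\zeta-\tilde z$ belongs to $\partial\tilde h(\tilde z)$, and $|\tilde z-z|=|\zeta-\tilde\zeta|\le2B$. Add the inequalities
\[
h(\tilde z)\ge h(z)+\zeta(\tilde z-z),\qquad \tilde h(z)\ge\tilde h(\tilde z)+\tilde\zeta(z-\tilde z).
\]
This gives $|\tilde z-z|^2\le2\eps$, where $\eps=\sup_{|y-z|\le2B}|h(y)-\tilde h(y)|$. Using $(\tilde z,\tilde\zeta)$ in \eqref{eq:Fh}, we obtain for bounded $p$
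\[
F(\tilde t,\tilde x,p)\ge F(t,x,p)-M(\eps+\sqrt\eps).
\]
By (A), $\eps$ is locally bounded by a constant times a positive power of $|t-\tilde t|+|x-\tilde x|$. Symmetry and \eqref{eq:lip} give the H\"older property. The sets of maximisers are then nonempty and compact with a closed graph. A Borel selection exists by the Kuratowski--Ryll-Nardzewski theorem.

(iii) The function $g+\frac12\eta_P\sigma^2p^2$ is affine in $p$, with slope $\beta(\a)+\eta_P\sigma^2z$. So $F+\frac12\eta_P\sigma^2p^2$ is convex in $p$, and the slope of any maximiser is a subgradient. Thus $\mathcal N(t,x)$ is countable, the slopes are nondecreasing in $p$, and the slope is unique outside $\mathcal N(t,x)$.

Finally, any two elements of $I(t,x)$ satisfy $(z-z')(\beta(\a)-\beta(\a'))\ge0$. Hence either of $z>z'$ and $\beta(\a)>\beta(\a')$ makes the first slope strictly larger than the second. Both claims on maximisers follow.
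\end{proof}

\subsection{Maximum principles}

Let $\Ac=\sum_j(\frac12s_j^2\partial_{jj}-r_jy_j\partial_j)$ on $\R^J$, with constants $s_j>0$ and $r_j\ge0$. Let $U\subset\R^J$ be open.

\begin{Lemma}\label{lem:mp}
Let $w$ be bounded and continuous on $[t_0,T]\times\overline U$, and $C^{1,2}$ on $[t_0,T)\times U$. Assume that $w\ge0$ when $t=T$ or $y\in\partial U$, and that $\partial_tw+\Ac w\le M|Dw|$ wherever $|Dw|\le1$. Then $w\ge0$.
\end{Lemma}

\begin{proof}
Let $\omega(y)=\sqrt{1+|y|^2}$. Then $|D\omega|\le1$ and $\Ac\omega\le S:=\frac12\sum_js_j^2$. Take $\Lambda>M+S$ and $\eps\in(0,1)$. If $w+\eps(\omega+\Lambda(T-t))$ takes a negative value, it attains its minimum in $[t_0,T)\times U$. At that point $|Dw|\le\eps$, $\partial_tw\ge\eps\Lambda$ and $\Ac w\ge-\eps S$. This contradicts the hypothesis. Let $\eps\to0$.
\end{proof}

By \eqref{eq:lip}, the lemma gives \emph{comparison} between a bounded classical subsolution and a bounded classical supersolution of \eqref{eq:HJB}, as soon as one of them has a bounded gradient.

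We also use the strong maximum principle and the boundary point lemma \cite[Chapter 3, Section 3]{PW}, with time reversed. Let $U$ be connected and $V$ a bounded vector field. Let $w\ge0$ be $C^{1,2}$ and satisfy $\partial_tw+\Ac w+V\cdot Dw\le0$ on $(t_0,T)\times U$.
\begin{itemize}
\item[(P1)] If $w(t,y)=0$ at a point of $(t_0,T)\times U$, then $w=0$ on $[t,T)\times U$.
\item[(P2)] Suppose that $w>0$ on $(t_0,T)\times U$, and that $w$ is $C^1$ up to a flat portion of $\partial U$ on which it vanishes. Then its inner normal derivative is positive there, for $t\in(t_0,T)$.
\end{itemize}

\subsection{Solving the HJB equation: proof of Theorem \ref{thm:main}(i)}

Let $(P_r)$ be the Gaussian semigroup generated by $\Lc$, and $\|\cdot\|$ the supremum norm. For $0<r\le T+1$, the explicit kernel gives
\[
\|P_r\varphi\|\le\|\varphi\|,\qquad\|DP_r\varphi\|\le\|D\varphi\|,\qquad\|DP_r\varphi\|\le Mr^{-1/2}\|\varphi\|.
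\]

\emph{Step 1: local existence.} Given $t_1$ and $\varphi\in C^1_b(\R^2)$, consider the equation
\[
u(t)=P_{t_1-t}\varphi+\int_t^{t_1}P_{r-t}\big[F(r,\cdot,Du(r))+f(r)\big]dr,\qquad t\in[t_1-\tau,t_1].
\]
We work with functions such that $u,Du$ are bounded and continuous and $\|Du\|\le\|D\varphi\|+1$, with the norm $\|u\|+\|Du\|$. By \eqref{eq:growth} and \eqref{eq:lip}, the right side is a contraction of this set for small $\tau$. The choice of $\tau$ depends only on the data and on a bound for $\|D\varphi\|$. Starting from $t_1=T$, $\varphi=0$ and iterating, we get a distributional solution of \eqref{eq:HJB} on some $[t_0,T]$, with $u,Du$ bounded and continuous.

\emph{Step 2: smoothness.} For $\chi\in C_c^\infty(\R^2)$, the product $\chi u$ vanishes at $T$. It solves a backward heat equation with constant coefficients and a bounded source, so it is the heat potential of that source. The potential of a bounded function is H\"older, together with its gradient. The potential of a H\"older function is $C^{1,2}$ up to the terminal time \cite[Chapter IV]{LSU}. The first fact shows that $u$ and $Du$ are locally H\"older. By Lemma \ref{lem:ham}(ii) the source is then H\"older, and the second fact gives $u\in C^{1,2}((t_0,T]\times\R^2)$.

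\emph{Step 3: bounds independent of $t_0$.} Comparison with functions of time gives
\begin{equation}\label{eq:sup}
(T-t)\inf\big(F(\cdot,0)+f\big)\le u(t,x)\le(T-t)\sup\big(F(\cdot,0)+f\big).
\end{equation}
The Cole--Hopf transform $v=e^{-\eta u}$ is thus bounded above and away from zero. It satisfies
\[
\partial_tv+\Lc v=\eta v\big[F(t,x,Du)+\tfrac12\eta|\sigma Du|^2+f\big].
\]
By \eqref{eq:growth}, the right side is at most $M(1+|Dv|)$ in absolute value. It\^o's formula gives $v(t)=1-\int_t^TP_{r-t}(\partial_tv+\Lc v)(r)dr$. Hence
\[
\|Dv(t)\|\le M\int_t^T(r-t)^{-1/2}\big(1+\|Dv(r)\|\big)dr .
\]
For $\Lambda>0$, the finite number $\Theta=\sup_te^{-\Lambda(T-t)}\|Dv(t)\|$ therefore satisfies $\Theta\le2M\sqrt{T+1}+2M\Lambda^{-1/2}\Theta$. Taking $\Lambda$ large bounds $Dv$, and so $Du$, independently of $t_0$.

Step 1 can now be iterated with a fixed $\tau$, and gives a solution on $(-1,T]$. Uniqueness follows from comparison. \qed

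\subsection{Solving producer's problem}

For a process $Z$ and a control $\a$, put
\[
\Delta^\a=\sum_i\big(h_i(Z^i)-\beta_i(\a^i)Z^i+c_i(\a^i)\big)\ge0,
\]
omitting the arguments $(t,X^i_t)$. The definition of $H$ gives
\begin{equation}\label{eq:G}
Y^{y,Z}_t+\int_0^t(s-c^A)dr=y+\int_0^tZ\cdot\sigma\,dW^\a+\frac{\eta_A}2\int_0^t|\sigma Z|^2dr-\int_0^t\Delta^\a dr .
\end{equation}
We write $\Ec^\a$ for the stochastic exponential of $-\eta_A\int Z\cdot\sigma\,dW^\a$.

\begin{Lemma}\label{lem:agent}
{\rm(i)} Let $Z$ be bounded. The producer's value for the contract $Y_T^{y,Z}$ is $U_A(y)$, and $\a$ is optimal if and only if $\Delta^\a=0$, $dt\otimes\P$-a.e. Moreover, the contract determines the bounded process $Z$, a.e.

\noindent{\rm(ii)} Let $(\xi,\a)$ be admissible. Then $\xi=Y_T^{y,Z}$ for some $y\ge\Rc$ and some $Z$ with $\Delta^\a=0$ a.e. If $G$ denotes the process \eqref{eq:G}, then $e^{-\eta_AG}$ is a $\P^\a$-martingale.
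\end{Lemma}

\begin{proof}
(i) By \eqref{eq:G},
\[
J^A(Y^{y,Z}_T,\a)=U_A(y)\,\E^\a\Big[\Ec^\a_T\,e^{\eta_A\int_0^T\Delta^\a dt}\Big],
\]
and $\E^\a[\Ec^\a_T]=1$. This proves the first claim. For an optimal $\a$, the terminal value of the martingale $e^{-\eta_Ay}\Ec^\a$ depends only on the contract and on $\a$. This determines $Z$.

(ii) Define $G$ by
\[
e^{-\eta_AG_t}=\E^\a\Big[e^{-\eta_A(\xi+\int_0^T(s-c^A)dr)}\,\Big|\,\mathcal F_t\Big].
\]
By admissibility this is a strictly positive martingale, and $y:=G_0\ge\Rc$. The martingale representation property is preserved by an equivalent change of measure. So $e^{-\eta_AG}=e^{-\eta_Ay}\Ec^\a$ for some predictable $Z$ with $\int_0^T|Z|^2dt<\infty$ a.s.

By measurable selection, choose a control $\a'$ with $\Delta^{\a'}=0$. Since $\sigma\,dW^\a=\sigma\,dW^{\a'}+(\beta(\a')-\beta(\a))dt$,
\[
\xi+\int_0^T\big(s-c^A(\a')\big)dt=y+\int_0^TZ\cdot\sigma\,dW^{\a'}+\frac{\eta_A}2\int_0^T|\sigma Z|^2dt+\int_0^T\Delta^\a dt .
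\]
Hence
\[
J^A(\xi,\a')=U_A(y)\,\E^{\a'}\Big[\Ec_T^{\a'}e^{-\eta_A\int_0^T\Delta^\a dt}\Big].
\]
Here $\Ec^{\a'}$ is a strictly positive supermartingale. Unless $\Delta^\a=0$ a.e., the expectation is less than $1$, so that $J^A(\xi,\a')>U_A(y)=J^A(\xi,\a)$. This contradicts admissibility. Thus $\Delta^\a=0$, and \eqref{eq:G} gives $\xi=Y^{y,Z}_T$.
\end{proof}

\subsection{Solving consumer's problem: proof of Theorem \ref{thm:main}(ii)}

Let $(\xi,\a)$ be admissible with $J^P(\xi,\a)>-\infty$. Take $y,Z,G$ from Lemma \ref{lem:agent}(ii), and set
\begin{align*}
L_t&=\exp\Big(\eta_P\Big(G_t-\int_0^t(f-c_C-c_D)dr-u(t,X_t)\Big)\Big),\\
\delta_t&=\sum_i\Big(F_i\big(t,X^i_t,\partial_iu(t,X_t)\big)-g_i\big(t,X_t^i,\partial_iu(t,X_t);Z^i_t,\a^i_t\big)\Big).
\end{align*}
Then $J^P(\xi,\a)=-\E^\a[L_T]$. Also $\delta\ge0$, because $\Delta^\a=0$ means that $(Z^i_t,\a^i_t)\in I_i(t,X^i_t)$. It\^o's formula and \eqref{eq:HJB} give
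\begin{equation}\label{eq:L}
dL_t=\eta_PL_t\big[\delta_t\,dt+(Z_t-Du(t,X_t))\cdot\sigma\,dW^\a_t\big].
\end{equation}
The ratio $L_t/e^{\eta_PG_t}$ lies between two positive constants which do not depend on the pair. Apply Jensen's inequality to the martingale $e^{-\eta_AG}$ and the convex function $r\mapsto r^{-\eta_P/\eta_A}$. It gives $L_\tau\le M\E^\a[L_T|\mathcal F_\tau]$ for every stopping time $\tau\le T$. The family $(L_\tau)$ is therefore uniformly integrable. Localising in \eqref{eq:L} and using monotone convergence, we obtain
\begin{equation}\label{eq:gap}
-J^P(\xi,\a)=e^{\eta_P(y-u(0,x_0))}+\eta_P\,\E^\a\int_0^TL_t\delta_t\,dt .
\end{equation}
Since $y\ge\Rc$, this shows $V^P_0\le U_P(u(0,x_0)-\Rc)$.

By Lemma \ref{lem:ham} and part (i) of the theorem, Borel maximisers exist and $Z^\star$ is bounded. By Lemma \ref{lem:agent}(i), the pair $(\xi^\star,\a^\star)$ is admissible. For this pair, \eqref{eq:L} holds with $\delta=0$ and a bounded integrand $Z^\star-Du$. So $L$ is a martingale and the upper bound is attained.

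Finally, \eqref{eq:G} shows that $\xi^\star-\int_0^TZ^\star\cdot\sigma\,dW^\a$ is bounded uniformly in $\a$. This gives the exponential moments. \qed

\subsection{Monotonicity and uniqueness: proof of Theorem \ref{thm:main}(iii) and (iv)}\label{app:unique}

\emph{Step 1: a linear equation in four variables.} Let $\Phi(t,\cdot)=\Box u(t,\cdot)$. This is a bounded $C^{1,2}$ function on $(-1,T]\times\R^4$, which vanishes on $\partial O$ and at $t=T$. Let $\Ac$ be the sum of the $C$-part of $\Lc$ acting on each of $x_C,x'_C$, and of its $D$-part acting on each of $x_D,x_D'$. Then $\Box(\Lc u)=\Ac\Phi$.

Omitting $t$, the expression $\Box[F_C(x_C,\partial_Cu)]$ equals
\begin{align*}
&\big[F_C(x_C',\partial_Cu(x_C',x_D'))-F_C(x_C',\partial_Cu(x_C',x_D))\big]\\
&\qquad-\big[F_C(x_C,\partial_Cu(x_C,x_D'))-F_C(x_C,\partial_Cu(x_C,x_D))\big].
\end{align*}
Within each bracket the first argument of $F_C$ is the same. The second arguments differ by $\partial_{x_C'}\Phi$ in the first bracket, and by $-\partial_{x_C}\Phi$ in the second. By \eqref{eq:lip} and the bound on $Du$, the expression is at most $M|D\Phi|$ in absolute value. The same holds for $F_D$. Applying $\Box$ to \eqref{eq:HJB}, we thus find a bounded vector field $V$ such that
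\begin{equation}\label{eq:Phi}
\partial_t\Phi+\Ac\Phi+V\cdot D\Phi=-\Box f\le0\qquad\text{on }(-1,T)\times O .
\end{equation}

\emph{Step 2: proof of (iii).} Lemma \ref{lem:mp} gives $\Phi\ge0$. Suppose that $\Phi$ vanishes at a point of $O$ at some time $t<T$. By (P1), it vanishes on $[t,T)\times O$, and so does $\Box f$ by \eqref{eq:Phi}. By continuity $\Box f(T,\cdot)\equiv0$, which contradicts (S). Hence $\Phi>0$ on $(-1,T)\times O$.

Now apply (P2) on the face $\{x_C'=x_C,\ x_D<x_D'\}$. It gives
\[
0<(\partial_{x_C'}-\partial_{x_C})\Phi=2\big[\partial_Cu(t,x_C,x_D')-\partial_Cu(t,x_C,x_D)\big].
\]
The other face gives the statement on $\partial_Du$. Lemma \ref{lem:ham}(iii) then gives the monotonicity of the maximisers.

\emph{Step 3: ties are negligible.} The set
\[
E_i=\{(t,x):t<T,\ \partial_iu(t,x)\in\mathcal N_i(t,x_i)\}
\]
is Borel, since the one-sided derivatives of $F_i$ in $p$ are Borel. Fix $(t,x_i)$. By Step 2, $\partial_iu$ is injective in the remaining variable, so the corresponding section of $E_i$ is countable. By Fubini's theorem, $E_i$ is Lebesgue-null. As $X_t$ has a density for $t>0$, we get $(t,X_t)\notin E_C\cup E_D$, $dt\otimes\P$-a.e.

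\emph{Step 4: proof of (iv).} Let $y^n,Z^n,G^n,L^n,\delta^n$ correspond to $(\xi^n,\a^n)$. By \eqref{eq:gap},
\[
y^n\to\Rc\qquad\text{and}\qquad\E^{\a^n}\int_0^TL^n_t\delta^n_t\,dt\to0 .
\]
Doob's inequality for $e^{-\eta_AG^n}$ gives $\P^{\a^n}(\inf_tG^n_t\le\Rc-r)\le e^{-\eta_Ar}$ for $r>0$. Outside this event, $L^n$ is bounded below by a positive constant independent of $n$. It follows that $\P^{\a^n}(\int_0^T\delta^n dt>\eps)\to0$ for every $\eps>0$.

The drifts are bounded, so the Cauchy--Schwarz inequality gives $\P(\Gamma)\le M\,\P^{\a^n}(\Gamma)^{1/2}$ for every event $\Gamma$. Thus $\int_0^T\delta^ndt\to0$ in $\P$-probability. Every subsequence has a further subsequence along which $\int_0^T\delta^ndt\to0$ a.s.\ and $\delta^n\to0$ a.e. It suffices to argue along the latter.

By \eqref{eq:growth}, $|Z^n-Z^\star|^2\le M(1+\delta^n)$. For a.e.\ time and path, the sequence $(Z^{n,i}_t,\a^{n,i}_t)$ is therefore relatively compact in the closed set $I_i(t,X^i_t)$. Since $\delta^n_t\to0$, its cluster points are maximisers. By Step 3 and Lemma \ref{lem:ham}(iii), $Z^n\to Z^\star$ and $\beta(\a^n)\to\beta(\a^\star)$ a.e. Moreover,
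\[
\int_0^T|Z^n-Z^\star|^2dt\le\int_0^T\big(|Z^n-Z^\star|^2\wedge M\big)dt+M\int_0^T\delta^ndt\longrightarrow0\quad\text{a.s.}
\]
As $h_i$ is Lipschitz in $z$, we conclude that $\xi^n=Y_T^{y^n,Z^n}\to\xi^\star$ in probability.

Finally, the relative entropy of $\P^{\a^\star}$ with respect to $\P^{\a^n}$ is $\frac12\E^{\a^\star}\int_0^T|\sigma^{-1}(\beta(\a^n)-\beta(\a^\star))|^2dt$. It tends to zero, and Pinsker's inequality gives convergence in total variation. Uniqueness is the case of a constant sequence. \qed

\subsection{Proof of Proposition \ref{prop:feedback}}\label{app:feedback}

(i) Outside $[z_-,z_+]$, the first term of $\phi$ is locally constant, so a minimiser there equals $\lambda p$. On $[z_-,z_+]$, $\phi$ agrees with a strictly convex parabola whose vertex is $z^\circ$.

(ii) The first term of $\phi$ is nonincreasing for $z\le p$ and nondecreasing for $z\ge p$. So a minimiser $z$ lies between $\lambda p$ and $p$, and hence between $0$ and $p$. If $z_-\le0$, then $\pi(z)$ lies between $0$ and $z$, because $z_+>0$. Thus $|p-\pi(z)|\ge|p-z|$, which gives $F_C\le\bar F$. If $z^\circ\in[z_-,z_+]$, the choice $z=z^\circ$ in \eqref{eq:phi} gives the value $\bar F$. The other two claims follow.

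(iii) For $0<p\le z_-$, the point $\lambda p$ minimises both terms of $\phi$, the second one strictly. In particular, at $p=z_-$ the only minimiser is below $z_-$. At $p=z_-/\lambda$, the function $\phi$ decreases on $(-\infty,z_-]$ and has a negative right derivative at $z_-$. All its minimisers are then above $z_-$.

Consider the set of $p\in[z_-,z_-/\lambda]$ with a minimiser $\le z_-$, and the set of those with a minimiser $\ge z_-$. These sets are closed and nonempty and cover the interval. They therefore meet, necessarily at an interior point $p$. There $\phi(\lambda p)<\phi(z_-)$, so $z_-$ is not a minimiser and the two minimisers are distinct. \qed

\subsection{Removing the truncation}\label{app:cap}

Taking $p=0$ in \eqref{eq:F}, we have in this model
\begin{equation}\label{eq:F0}
0\le F(t,x,0)=-\min_\a c_C\le\frac{\kappa_1^2}{2\kappa_2}.
\end{equation}
In this subsection, the constants $M$ depend neither on $n$ nor on the effort bounds.

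\subsubsection*{Proof of Theorem \ref{thm:cap}}

The assumptions give $f\ge-a(m-\ell)^+-k\ell\ge-kn$. The lower bound follows from \eqref{eq:sup} and \eqref{eq:F0}.

Under the optimal pair, the payoffs of the two parties add up to $\Sigma=\int_0^T(f-c_C)dt$. Their certainty equivalents are $\Rc$ and $u(0,x_0)-\Rc$. Since $\eta/\eta_A+\eta/\eta_P=1$, H\"older's inequality gives $\E^{\a^\star}[e^{-\eta\Sigma}]\le e^{-\eta u(0,x_0)}$. By Jensen's inequality, for any $\Q\sim\P^{\a^\star}$,
\begin{equation}\label{eq:Gibbs}
u(0,x_0)\le\E^\Q[\Sigma]+\eta^{-1}\mathrm{Ent}(\Q\,|\,\P^{\a^\star}).
\end{equation}

Let $\eps=n^{-1/2}\log n$, with $n$ so large that $\eps<T$, and let $\psi_t=2\log n\cdot\min(t/\eps,1)$. Define $\Q$ by adding the deterministic drift $(\psi'+\mu_D\psi)/\sigma_D$ to $W^{\a^\star,D}$. The entropy is at most $M(\log n)^2/\eps$. Under $\Q$, $X^D-\psi$ is a Gaussian process whose law does not depend on $n$. Hence $\Q(X^D_t<\log n)\le M/n$ for $t\ge\eps$, and
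\[
\E^\Q\int_0^T\ell_t\,dt\ge Tn-\eps n-M .
\]

Under $\Q$, the capacity $K=e^{X^C}$ still has drift $\a^\star K$. The concave function $\chi(K)=2nK/(n+K)$ satisfies $m\le\chi(K)\le2K$ and $0\le K\chi'(K)\le2m$. It\^o's formula gives
\[
\E^\Q[m_t]\le2K_0+2\,\E^\Q\int_0^T|\a_r^\star m_r|dr .
\]
Consequently
\[
\E^\Q\int_0^T\big((\theta+k)m-c_C\big)dt\le M+\E^\Q\int_0^T\Big(M|\a^\star m|-\frac{\kappa_2}2|\a^\star m|^2\Big)dt\le M .
\]
As $f\le(\theta+k)m-k\ell$, inequality \eqref{eq:Gibbs} gives
\[
u(0,x_0)\le-kTn+M\big(1+\eps n+(\log n)^2/\eps\big).
\]
With our choice of $\eps$, this is the upper bound. \qed

\subsubsection*{Proof of Theorem \ref{thm:critical}}

Write $u=u^{n,N}$. Since $\bar\ell$ is fixed, $|f+am|\le M$.

(i) Fix $K_1\in(K_c,K_0)$ and take $n\ge K_0$. On $\{e^{x_C}\ge K_1\}$ we have $z_-\le0$, so $F_C\le\bar F$ by Proposition \ref{prop:feedback}. On $[K_1,\infty)$, the function $\rho$ is continuous and negative, and it tends to $-\eta\sigma_C^2$ at infinity. There are thus $\eps>0$ and $M_1$, independent of $n$ and $N$, such that
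\[
F(t,x,p)+f\le-\frac\eps2|\sigma p|^2+M_1-am\qquad\text{when }e^{x_C}\ge K_1 .
\]
By It\^o's formula, the process $\exp\big(-\eps u(t,X_t)+\eps\int_0^t(am_r-M_1)dr\big)$, stopped when the capacity reaches $K_1$, is a positive $\P$-supermartingale.

Let $\psi_t=\log(n/K_1)\min(2t/T,1)$, and
\[
\Gamma_n=\Big\{\sup_{t\le T}|X^C_t-x_0^C-\psi_t|<\log(K_0/K_1)\Big\}.
\]
On $\Gamma_n$ the capacity stays above $K_1$, and $m=n$ on $[T/2,T]$. The Cameron--Martin formula and the symmetry of Brownian motion give $\P(\Gamma_n)\ge M^{-1}e^{-M(\log n)^2}$. Hence
\[
e^{-\eps u(0,x_0)}\ge M^{-1}\exp\big(\eps anT/2-\eps M_1T-M(\log n)^2\big),
\]
which proves (i).

(ii) A uniform upper bound follows from \eqref{eq:sup} and \eqref{eq:F0}. For the lower bound, fix $x^C_0<y_1<y_2<\log K_c$. For $x_C\in[y_1,y_2]$ we have $m=e^{x_C}$ and $\rho(m)\ge\rho_0>0$. Take $\Lambda>\sigma_C^2/\rho_0$. Choose a $C^2$ function $\Psi\le0$ on $(-\infty,y_2)$ which vanishes on $(-\infty,y_1]$ and equals $\Lambda\log(y_2-x_C)$ near $y_2$. By \eqref{eq:Fbar}, near $y_2$,
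\[
\frac{\sigma_C^2}2\Psi''+\bar F(\Psi')\ge\frac{\Lambda(\rho_0\Lambda-\sigma_C^2)}{2(y_2-x_C)^2}\ge0 .
\]
The left side is therefore bounded below on $[y_1,y_2)$, by a constant independent of $n$ and $N$.

Now fix $n\ge K_c$. By \eqref{eq:sup} and \eqref{eq:F0}, $u\ge-T\|f\|$ for every $N$. Choose $y_3\in(y_1,y_2)$ with $\Psi(y_3)\le-T\|f\|$. For large $N$ we have $z^\circ\in[z_-,z_+]$ whenever $x_C\in[y_1,y_3]$ and $p=\Psi'(x_C)$. Then $F_C(\Psi')\ge\bar F(\Psi')$ on that interval, by Proposition \ref{prop:feedback}. On $(-\infty,y_1]$ we use \eqref{eq:F0} instead.

On $\{x_C<y_2\}$, $f$ is bounded independently of $n$. So there is $M_2\ge0$, independent of $n$ and $N$, such that $\Psi(x_C)-M_2(T-t)$ is a bounded subsolution of \eqref{eq:HJB} on $\{x_C<y_3\}$. It lies below $u$ at $t=T$ and on $\{x_C=y_3\}$. Comparison gives $u(0,x_0)\ge-M_2T$ for all large $N$. \qed

\begin{thebibliography}{99}
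\bibitem{AKT} R. A\"id, A. Kemper and N. Touzi. A principal-agent model for optimal incentives in renewable investments. arXiv:2302.12167, 2023.
\bibitem{APT} R. A\"id, D. Possama\"i and N. Touzi. Optimal electricity demand response contracting with responsiveness incentives. arXiv:1810.09063, 2018.
\bibitem{AFS} C. Alasseur, H. Farhat and M. Saguan. A principal--agent approach to capacity remuneration mechanisms. arXiv:1911.12623, 2019.
\bibitem{BDV} A. Bovo, T. De Angelis and S. Villeneuve. A continuous-time dynamic contracting problem with limited liability and finite horizon. arXiv:2609.18287, 2026.
\bibitem{CQQ} X. Chen, S. Qian and G. Qiao. Classical value function regularity in optimal contract design with quadratic effort cost. arXiv:2503.08503, 2025.
\bibitem{CPT} J. Cvitani\'c, D. Possama\"i and N. Touzi. Dynamic programming approach to principal--agent problems. \emph{Finance Stoch.} 22, 2018.
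\bibitem{HS} N. Hern\'andez-Santib\'a\~nez. Principal-multiagents problem under equivalent changes of measure: general study and the existence of optimal contracts. \emph{Stochastic Process. Appl.}, 2024.
\bibitem{HM} B. Holmstr\"om and P. Milgrom. Aggregation and linearity in the provision of intertemporal incentives. \emph{Econometrica} 55, 1987.
\bibitem{HT} Y. Huang and N. Touzi. Backward SDE characterization of the finite horizon principal-agent problem. arXiv:2608.22818, 2026.
\bibitem{Jac} D. H. Jacobson. Optimal stochastic linear systems with exponential performance criteria and their relation to deterministic differential games. \emph{IEEE Trans. Automat. Control} 18, 1973.
\bibitem{KP} D. Kr\v sek and D. Possama\"i. Randomisation with moral hazard: a path to existence of optimal contracts. arXiv:2311.13278, 2023.
\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva. \emph{Linear and Quasi-linear Equations of Parabolic Type}. AMS, 1968.
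\bibitem{LL} J.-M. Lasry and P.-L. Lions. Nonlinear elliptic equations with singular boundary conditions and stochastic control with state constraints. \emph{Math. Ann.} 283, 1989.
\bibitem{Min} G. J. Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.} 29, 1962.
\bibitem{PW} M. H. Protter and H. F. Weinberger. \emph{Maximum Principles in Differential Equations}. Prentice-Hall, 1967.
\bibitem{QQ} S. Qian and G. Qiao. Regularity of a multidimensional principal-agent problem with separable effort costs. arXiv:2609.18770, 2026.
\bibitem{San} Y. Sannikov. A continuous-time version of the principal--agent problem. \emph{Rev. Econ. Stud.} 75, 2008.
\bibitem{SS} H. Sch\"attler and J. Sung. The first-order approach to the continuous-time principal--agent problem with exponential utility. \emph{J. Econom. Theory} 61, 1993.
\bibitem{Top} D. M. Topkis. Minimizing a submodular function on a lattice. \emph{Oper. Res.} 26, 1978.
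\end{thebibliography}

\end{document}
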